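# Learning, Latent Relations, and Sample Size: The Optimal Exponent for Learning SRL Models from Sub-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical relational (SRL) models are often fitted to a sub-network and then applied to the whole network. We determine how large the sub-network must be when the model has latent relations of arity at most $\ell$. The models considered have bounded local weights. They include relational Bayesian networks without combination functions whose probabilities are bounded away from 0 and 1, and quantifier-free Markov logic networks with bounded weights. For every network, the normalized log-likelihood function of a uniformly sampled induced sub-network with $m$ nodes approximates that of the whole network with expected error $m^{-1/2^\ell}$, up to logarithmic factors. For every $\ell$ there is a projective model for which no learner has a smaller worst-case loss in normalized log-likelihood, again up to logarithmic factors. Each additional argument of a latent relation therefore squares the required sample size.

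## 1 Introduction

Parameters learned from a sub-network are useful only if they also fit the network from which it was drawn. Jaeger and Schulte (2018) asked when this can be guaranteed for maximum likelihood learning. In their setting the large network $\omega'$ is arbitrary and need not come from the model. The only randomness lies in the choice of the sub-network $\omega$. They considered two requirements on the likelihood $L$:

$$E_\omega\big[\arg\max_\theta \log L(\theta\mid\omega)\big]=\arg\max_\theta\log L(\theta\mid\omega'),\tag{1}$$

$$\arg\max_\theta E_\omega\big[\log L(\theta\mid\omega)\big]=\arg\max_\theta\log L(\theta\mid\omega').\tag{2}$$

They showed that both can fail for projective models, and proved (2) for log-likelihoods that are linear and separable in substructure counts. They also pointed out that realistic programs contain unobserved relations, which destroy this form.

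Latent relations cause two difficulties. (i) The likelihood is no longer determined by counts of small substructures, so concentration of such counts does not apply. (ii) The latent atoms can adapt to the sample. A sub-network may then have a good explanation that does not extend to the whole network.

We determine the size of the second effect. For models with bounded local weights and latent arity $\ell$, a sample of $\varepsilon^{-2^\ell}$ nodes suffices to maximize the normalized log-likelihood of $\omega'$ within $\varepsilon$, and in the worst case this many are needed. Both statements hold up to powers of $\log(1/\varepsilon)$. Latent attributes, binary relations and ternary relations thus cost about $\varepsilon^{-2}$, $\varepsilon^{-4}$ and $\varepsilon^{-8}$ nodes. The exponent does not depend on the observed arities or on the number of variables in a formula.

Section 2 gives the definitions and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds.

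**Related Work.** Kuželka et al. (2018) bound the error of formula frequencies estimated from a sub-network. Jaeger and Schulte (2020) represent all projective models by latent variables.

Our proofs concern an optimization problem whose variables are attached to sets of at most $\ell$ nodes. For $\ell=1$ this is dense constraint satisfaction. Polynomial sample bounds are due to Goldreich, Goldwasser, and Ron (1998) and Alon et al. (2003), and for free energies to Jain, Koehler, and Mossel (2018). Bei and Wu (2026) obtained the optimal bound $O(\varepsilon^{-2})$; see also Bender and Krauthgamer (2026) for Max-Cut. The case $\ell=1$ of our Theorem 3 is therefore known, without the logarithms.

For $\ell\ge2$ the problem belongs to nondeterministic property testing (Lovász and Vesztergombi 2013). The bound of Karpinski and Markó (2015) for general arity is a tower of exponentials whose height grows with the arity. Carenini and Seth (2026) obtain polynomial bounds for the related problem of estimating the distance to a testable graph property. We know of no published result that determines the exponent for all arities. Borrowed techniques are credited where they are used.

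## 2 Background

A possible world of size $n$ interprets a relational signature over $[n]$. We write $\omega\downarrow x$ for the substructure induced by a set $x$. An *$m$-sample* of $\omega'$ is the world induced by $m$ distinct elements chosen uniformly at random.

### 2.1 SRL Models with Latent Relations

The signature is divided into observed and latent relations. A world $\omega$ interprets the observed ones.

**Definition 1.** Let $1\le\ell<k$. A parametric family is *soft*, of *width* $k$ and *latent arity* $\ell$, if all arities lie between 1 and $k$, all latent arities are at most $\ell$, and

$$Q^{(n)}_\theta(\omega)=\frac1{Z_n(\theta)}\sum_\eta\exp\sum_{x\subseteq[n],\ 1\le|x|\le k}w_\theta\big((\omega,\eta)\downarrow x\big).$$

Here $\eta$ ranges over the interpretations of the latent relations, and $w_\theta$ is an isomorphism-invariant real function. The parameter $\theta$ ranges over a compact set $\Theta\subset\mathbb R^q$, and $w_\theta$ is Lipschitz in $\theta$. The *normalized log-likelihood* of a world of size $n$ is

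$$\mathcal L(\theta\mid\omega)=\binom nk^{-1}\log Q^{(n)}_\theta(\omega).$$

A quantifier-free Markov logic network takes this form when groundings are grouped by the set of elements they mention. So does a relational Bayesian network (RBN) without combination functions whose probabilities are bounded away from 0 and 1. Such RBNs are projective (Jaeger and Schulte 2018).

**Example 1.** Let *friend* be latent and *meet* observed, with all parameters in $[0.01,0.99]$:

$$\begin{aligned}\mathit{friend}(X,Y)&\leftarrow\theta_1\\ \mathit{meet}(X,Y,Z)&\leftarrow\texttt{if }\mathit{friend}(X,Y)\,\&\,\mathit{friend}(Y,Z)\,\&\,\mathit{friend}(X,Z):\theta_2\ \texttt{ else}:\theta_3\end{aligned}$$

This family has width 3 and latent arity 2.

### 2.2 Labeling Problems

Fix a finite alphabet $\Sigma$ and integers $0\le\ell<k$. A *labeling* $\eta$ of a finite set $V$ assigns a label $\eta_y\in\Sigma$ to every $y\subseteq V$ with $|y|\le\ell$, including the empty set. Its restriction to the subsets of $x$ is written $\eta[x]$.

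**Definition 2.** An *instance* $f$ of *order* $\ell$ and width $k$ assigns to each $k$-set $x\subseteq V$ a *table* $f_x$, which is a real function of $\eta[x]$. We put

$$f(\eta)=\operatorname{mean}_x f_x(\eta[x]),\qquad \operatorname{val}(f)=\max_\eta f(\eta).$$

The instance induced on $P\subseteq V$ is $f\downarrow P$. The instance $|f|$ has at $x$ the constant table $\max|f_x|$. The mean and the maximum of these constants are $\|f\|_1$ and $\|f\|_\infty$.

The distance $d(\eta,\xi)$ is the fraction of $k$-sets $x$ with $\eta[x]\ne\xi[x]$. For each $i\le\ell$ it bounds the fraction of $i$-sets with different labels. For fixed $\xi$, the function $d(\cdot,\xi)$ is itself an instance. The *link* of a set $e$ consists of the labels of all sets containing $e$.

We use two standard facts on sampling without replacement. Bernstein's inequality holds for sample means (Hoeffding 1963, Theorem 4). By Azuma's inequality, a function of $m$ sampled elements that changes by $O(b)$ when an element is replaced, or two are swapped, is subgaussian at scale $O(b\sqrt m)$.

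## 3 Latent Arity and Learning

**Theorem 1.** For every soft family of width $k$ and latent arity $\ell$ there is a constant $C$ with the following property. For all $n\ge m\ge k$ and every world $\omega'$ of size $n$, an $m$-sample $\omega$ satisfies

$$E_\omega\sup_\theta\big|\mathcal L(\theta\mid\omega)-\mathcal L(\theta\mid\omega')\big|\le\Delta(m):=C(\log m)^C\,m^{-1/2^\ell}.$$

Let $\theta^{**}$ maximize $\mathcal L(\cdot\mid\omega')$, and call $\mathcal L(\theta^{**}\mid\omega')-\mathcal L(\theta\mid\omega')$ the *regret* of $\theta$. By Theorem 1, the maximum likelihood estimate from $\omega$ has expected regret at most $2\Delta(m)$. The left side of (2) also has regret at most $2\Delta(m)$. If the regret is at least $\alpha\|\theta-\theta^{**}\|^2$ for all $\theta$, then (1) and (2) both hold up to an error of $\sqrt{2\Delta(m)/\alpha}$.

No other use of the sample gives a better exponent for the regret.

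**Theorem 2.** For every $\ell\ge1$ there are a constant $C$ and a soft RBN without combination functions, of width $\ell+1$ and latent arity $\ell$, with the following property. For all large $m$ and every randomized learner that maps $m$-samples to parameters, there is a world $\omega'$ on which, with probability at least $1/3$, the learner has regret at least

$$(\log m)^{-C}\,m^{-1/2^\ell}.$$

Theorem 1 rests on the following statement about labelings.

**Theorem 3.** Let $f$ be an instance of order $\ell\ge1$ on $V$ with $\|f\|_\infty\le1$. Let $P\subseteq V$ be uniformly random of size $m\ge k$. Then, for a constant $C=C(k,\ell,\Sigma)$,

$$0\le E\operatorname{val}(f\downarrow P)-\operatorname{val}(f)\le C(\log m)^C\,m^{-1/2^\ell}.$$

*Proof of Theorem 1 from Theorem 3.* Let the label of $y$ encode the latent atoms whose set of arguments is exactly $y$. Let $f_\theta$ have the tables $w_\theta((\omega',\eta)\downarrow x)$. There are $O(n^{k-1})$ latent atoms and $O(n^{k-1})$ sets of size below $k$. Hence, uniformly in $\theta$,

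$$\mathcal L(\theta\mid\omega')=\operatorname{val}(f_\theta)-\binom nk^{-1}\log Z_n(\theta)+O(1/n).$$

The same holds for $\omega$, with $f_\theta\downarrow P$ and $m$.

In $Z_n$, the atoms with $k$ distinct arguments can be summed out separately for each $k$-set. Thus $\binom nk^{-1}\log Z_n=z_n+O(1/n)$, where $z_n$ is the maximum, over structures of size $n$, of the mean of a fixed bounded function of their $k$-element substructures. Sampling gives $z_n\le z_m$. Pulling back an optimal structure along a random map $[n]\to[m]$ gives $z_n\ge z_m-O(1/m)$. So the normalizing terms differ by $O(1/m)$.

Theorem 3 bounds the bias of $\operatorname{val}(f_\theta\downarrow P)$. Replacing an element of $P$ changes this value by $O(1/m)$. Azuma's inequality and a $(1/m)$-net of $\Theta$ therefore bound the expected supremum of its fluctuations by $O(\sqrt{\log m/m})$. ∎

## 4 Sub-Networks and Local Computation

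We prove Theorem 3 by an induction on the order, which has three parts.

1. If values of order $\ell-1$ can be estimated from about $\varepsilon^{-2^\ell}$ tables, then about that many nodes preserve values of order $\ell$.
2. On such a sample, a nearly optimal labeling can be computed locally from about $\varepsilon^{-2^\ell}$ bits of advice.
3. Trying all advice strings then estimates values of order $\ell$ from about $\varepsilon^{-2^{\ell+1}}$ tables.

Throughout this section $0<\varepsilon\le1/2$ and $K\ge\max(2,\ln(1/\varepsilon))$. We write $A\lesssim B$ for $A\le K^{O(1)}B$, where constants depend only on the order, the width and $\Sigma$. Put

$$c_r=\varepsilon^{-2^{r+1}}\quad(r\ge0),\qquad c_r=1\quad(r<0).$$

### 4.1 Estimators

A family of sets of size at most $k$ is *$r$-sparse* if it is closed under subsets and has $\lesssim c_r/c_{r-t}$ members of each size $t$. In particular, it has $\lesssim c_r$ members.

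**Definition 3.** An *estimator* of order $r$ draws a uniformly random sequence $P$ of $N\lesssim\max(c_0,c_{r-1})$ distinct elements of $V$. It then runs a randomized procedure on the positions of $P$. Neither $N$ nor this procedure depends on $V$. The procedure selects an $r$-sparse family $\mathcal G$ of subsets of $P$ without seeing the instance. For each instance $f$ it returns a number $\operatorname{est}(f)$, of absolute value at most $\|f\|_\infty$, that depends only on the tables $f_x$ with $x\in\mathcal G$.

We call the random choices the *seed*. One seed will have to serve many similar instances. For $\varepsilon\le\lambda\le2K$, a *$\lambda$-family* of order $r$ is a sequence of instances $f_0,f_1,\dots$ with $\|f_a\|_\infty\le K$ and $\|f_a-f_0\|_\infty\le\lambda$. For $a\ge1$ put

$$\operatorname{err}_a=\frac1K\Big(\varepsilon+\|f_a-f_0\|_1+\frac{\lambda\ln a}{c_{r-1}}\Big).$$

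**Proposition 1.** For every order $r\ge0$ and width $k>r$ there is an estimator such that, whenever $N\le|V|\le e^K$:

(a) For each $f$ with $\|f\|_\infty\le K$, with probability at least $1-e^{-K}$, $\operatorname{est}(f)\ge\operatorname{val}(f)-\varepsilon/K$.

(b) For each $\lambda$-family, with probability at least $1-e^{-K}$, $\operatorname{est}(f_a)\le\operatorname{val}(f_a)+\operatorname{err}_a$ for all $a\ge1$.

For $r=0$ there are only $|\Sigma|$ labelings. Take $N\approx K^Cc_0$, split $P$ into disjoint $k$-sets, and return the best mean payoff on these sets. By Azuma's inequality and a union bound with weights $a^{-2}$, the error for $f_a$ is $O(K\sqrt{(K+\ln a)/N})$. For large $C$ this is at most $\varepsilon(1+\ln a)/K$, which gives (a) and (b). The induction step is completed in Section 4.4.

### 4.2 From Estimators to Samples

**Proposition 2.** Let $\ell\ge1$ and assume Proposition 1 for order $\ell-1$. Let $|V|\le e^K$, and let $P\subseteq V$ be uniformly random of a given size at least $K^Cc_{\ell-1}$, where $C$ is a large constant. For each $\lambda$-family of order $\ell$, with probability at least $1-e^{-K}$,

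$$\operatorname{val}(f_a\downarrow P)\le\operatorname{val}(f_a)+\operatorname{err}_a\quad\text{for all }a\ge1.$$

*Proof.* Suppose first that $|V|\le2|P|$. We pull instances back along maps into $V$, using zero tables on sets where the map is not injective.

Put $L=|V|$ and fix a set $U$ of size $(L-1)|P||V|$. A *context* $\chi$ is a labeling of $U$ together with a map $U\to V$ whose fibres have size at most $2|U|/|V|$. Add to $U$ one new element, mapped to $v\in V$. Let $\psi_{a,\chi}(v)$ be the largest mean payoff of $f_a$ on the $k$-sets containing the new element, over all choices of its link. This is the value of an instance of order $\ell-1$ and width $k-1$ on $U$. Define

$$\Gamma_a=\max_\chi\big|\operatorname{mean}_P\psi_{a,\chi}-\operatorname{mean}_V\psi_{a,\chi}\big|.$$

**Replacement.** We claim that

$$\operatorname{val}(f_a\downarrow P)\le\operatorname{val}(f_a)+k\Gamma_a+O(K/|P|).\tag{3}$$

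The argument is a batchwise replacement in the manner of Goldreich, Goldwasser, and Ron (1998). Take $L$ batches, each a copy of $P\times V$. Initially map $(s,v)$ to $s$, and pull back an optimal labeling of $P$. Its payoff is $\operatorname{val}(f_a\downarrow P)+O(K/|P|)$.

Process the batches one at a time. The elements outside the current batch form a context. Remap each $(s,v)$ in the batch to $v$, and give it an optimal link to this context. The $k$-sets that meet the batch once form a fraction at most $k/L$, and their mean payoff drops by at most $\Gamma_a$. Those that meet it more than once form a fraction $O(L^{-2})$.

At the end every $v\in V$ has equally many copies. Keeping one random copy of each gives a labeling of $V$ with the same expected payoff, up to $O(K/|V|)$. This proves (3).

**Covering.** Fix $a$ and a scale $\gamma$ with $\varepsilon/(64kK)\le\gamma\le1/2$. Use the estimator of order $\ell-1$ on $U$, with $\gamma$ in place of $\varepsilon$ and a constant multiple of $K$. For each context, at least half of the seeds estimate $\psi_{a,\chi}(v)$ within $\gamma$ for all $v$.

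There are $\exp(|V|^{O(1)})$ contexts. So some list of $|V|^{O(1)}$ seeds contains a good seed for each context, as in Newman (1991). Given the seed, the estimates for all $v$ are determined by the restriction of the context to $\mathcal G$. Hence the functions $\psi_{a,\chi}$ have a $\gamma$-cover in the maximum norm whose logarithmic size is

$$H_\gamma\lesssim\gamma^{-2^\ell}.$$

**Chaining.** Let $u_a(v)$ be the mean of $|f_a-f_0|$ over the $k$-sets containing $v$. The bound on fibres gives

$$|\psi_{a,\chi}-\psi_{0,\chi}|\le w_a:=\min(\lambda,O(u_a)).$$

In particular, $\operatorname{mean}_Vw_a^2=O(\lambda\|f_a-f_0\|_1)$.

Approximate $\psi_{a,\chi}-\psi_{0,\chi}$ at the $O(K)$ dyadic scales from about $2K$ down to about $\varepsilon/(32kK)$. Start with the zero function, use the cover at scale $1/2$ for the other scales above $1/2$, and clip all approximations to $[-w_a,w_a]$. Consecutive approximations at scale $\gamma$ differ by at most $\min(O(\gamma),2w_a)$.

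Apply Bernstein's inequality to all these differences, with $t_a=O(K)+2\ln a$. With probability at least $1-e^{-K}/2$, each has sampling error

$$O\left(\gamma\sqrt{\frac{H_\gamma}{|P|}}+\frac{\gamma H_\gamma}{|P|}+\sqrt{\frac{\lambda\|f_a-f_0\|_1t_a}{|P|}}+\frac{\lambda t_a}{|P|}\right).$$

The same argument with envelope $K$ treats the functions $\psi_{0,\chi}$. There the last two terms become $O(K\sqrt{K/|P|})$.

Now use $|P|\ge K^C\varepsilon^{-2^\ell}$ and $2^\ell\ge2$, and split the third term by the arithmetic-geometric mean inequality. For large $C$, summing over the scales gives $k\Gamma_a\le\operatorname{err}_a/2$. Together with (3), this settles the case $|V|\le2|P|$.

**The general case.** Pass from $V$ to $P$ by at most $2K$ random restrictions, each keeping at least half of the elements. At each step use the case just proved with a large power $K'$ of $K$. Apply it both to $(f_a)$ and to the family $0,|f_1-f_0|,|f_2-f_0|,\dots$.

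The second application shows that one step increases $\|f_a-f_0\|_1$ by at most a factor $1+1/K'$ and a term $(\varepsilon+\lambda\ln a/c_{\ell-1})/K'$. So all intermediate norms are at most $2K\operatorname{err}_a$, and the errors of the first application sum to at most $\operatorname{err}_a$. ∎

### 4.3 Short Descriptions of Good Labelings

Fix $\ell\ge1$ and a ground set $W$. A *system* is a sequence $\mathcal H_0,\dots,\mathcal H_\ell$ in which $\mathcal H_r$ is $r$-sparse. We set $\mathcal H_r=\{\emptyset\}$ for $r<0$, and always discard sets with more than $k$ elements. The *neighborhood* of a set $y$ is

$$\mathcal N(y)=\{e\cup\tau: e\subseteq y,\ \tau\in\mathcal H_{\ell-|e|}\}.$$

The next lemma allows computations on neighborhoods to be composed to any depth.

**Lemma 1.** Any $K^{O(1)}$ systems are contained in one system that uses no further elements and in which $z\in\mathcal N(y)$ implies $\mathcal N(z)\subseteq\mathcal N(y)$.

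*Proof.* Let $\mathcal G_r$ be the union of the given families of index $r$. Define recursively

$$\mathcal H_r=\{\emptyset\}\cup\{\beta\cup\kappa:\ \emptyset\ne\beta\in\mathcal G_r\cup\mathcal H_{r-1},\ \kappa\in\mathcal H_{r-|\beta|}\}.$$

These families increase with $r$ and are closed under subsets, so $\beta$ and $\kappa$ may be taken disjoint. There are $\lesssim c_r/c_{r-u}$ choices of $\beta$ of size $u$, since $c_{r-1}=c_r/c_{r-1}$ for $r\ge1$. There are $\lesssim c_{r-u}/c_{r-t}$ choices of $\kappa$ of size $t-u$. Hence $\mathcal H_r$ is $r$-sparse.

If $\tau\in\mathcal H_r$ and $\kappa'\in\mathcal H_{r-|\tau|}$, then $\tau\cup\kappa'\in\mathcal H_r$. Indeed, for $\tau=\beta\cup\kappa$, induction on $r$ gives $\kappa\cup\kappa'\in\mathcal H_{r-|\beta|}$.

Now let $z\in\mathcal N(y)$. Every subset of $z$ is a disjoint union $e\cup\tau$ with $e\subseteq y$ and $\tau\in\mathcal H_{\ell-|e|}$. By the previous paragraph, its union with a member of $\mathcal H_{\ell-|e|-|\tau|}$ lies in $\mathcal N(y)$. ∎

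Put $B_i=c_{\ell-i-1}$. Thus $B_\ell=1$, $B_{\ell-1}=\varepsilon^{-2}$, and each further step down squares the previous value.

**Definition 4.** A *code of level $j$* assigns a positive integer $a_e$ to each $e\subseteq W$ with $|e|\le j$. Its length at level $i$ is $\operatorname{len}_i(a)=\operatorname{mean}_{|e|=i}\ln a_e$.

A *decoder of level $j$* consists of $\lesssim B_j$ *pinned* elements, a system on these elements, and a rule that turns an instance $g$, a labeling $\xi$ and a code $a$ into a labeling $D(a)$. The label $D(a)_y$ may depend only on the $a_e$ with $e\subseteq y$, and on the tables $g_z$ and labels $\xi_z$ with $z\in\mathcal N(y)$. For a random decoder, the law of the pinned set must be invariant under permutations of $W$.

**Proposition 3.** Assume Proposition 1 for all orders below $\ell$. Let $0\le j\le\ell$, let $\varepsilon/K\le\delta\le1$, and let $K^CB_0\le|W|\le e^K$ for a large constant $C$. There is a random decoder of level $j$ with the following property. Whenever

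$$\|g\|_\infty\le K,\qquad g(\eta)\ge\operatorname{val}(g)-K\varepsilon,\qquad d(\eta,\xi)\le\delta,$$

then with probability at least $1-1/K$ some code $a$ satisfies

$$g(D(a))\ge g(\eta)-\varepsilon/K,\qquad \operatorname{len}_i(a)\lesssim\delta B_i\quad(0\le i\le j).$$

The proof removes the levels of the code from the top down. The obstacle is that many sets may have nearly tied choices, and resolving these ties simultaneously can destroy the payoff. We break the ties at random, using exponential clocks. Li and El Gamal (2018) use such clocks for a related coding purpose.

**Lemma 2.** Let $S(\alpha)=m(\alpha)-\ln Z_\alpha$ on a finite set, where the $Z_\alpha$ are independent standard exponential variables. Let $\alpha^*$ maximize $S$, and let $n(s)$ count the $\alpha$ with $S(\alpha)\ge S(\alpha^*)-s$. For every fixed function $s\ge0$,

$$E\ln n(s(\alpha^*))\le E\,s(\alpha^*).$$

Moreover, $E\max S=\ln\sum_\alpha e^{m(\alpha)}+E[-\ln Z]$ for a standard exponential $Z$.

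*Proof.* The times $e^{-S(\alpha)}$ are independent exponentials with rates $e^{m(\alpha)}$. Their minimum $t$ is exponential with rate $R=\sum_\alpha e^{m(\alpha)}$ and is independent of $\alpha^*$. This gives the second claim. Given $\alpha^*$ and $t$, memorylessness bounds the expected number of other times below $e^st$ by $(e^s-1)tR$. Hence $E[n(s)\mid\alpha^*]\le e^s$. Apply Jensen's inequality. ∎

*Proof of Proposition 3.* For $j=\ell$, let $a_y$ be the position of $\eta_y$ in an ordering of $\Sigma$ that begins with $\xi_y$. All lengths are $O(\delta)$.

Assume the statement for level $j\ge1$. We construct a decoder of level $j-1$ together with its code. Let $K_1\le K_2\le K_3$ be successively larger fixed powers of $K$. Put $N_*=\max(c_0,B_j)$, so that

$$N_*B_i\le B_{i-1}\qquad(1\le i\le j).\tag{4}$$

**Bookkeeping.** Each set $e$ with $|e|<j$ holds a growing list $u_e$ of positive integers. The length of a list is the sum of their logarithms. An object is *available at $y$* if it can be computed from the seed, the lists $u_e$ with $e\subseteq y$, and the input on $\mathcal N(y)$. Here $\mathcal N$ comes from Lemma 1, applied to all systems used below.

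To *copy along* a set $P$ means to append to each $u_e$ all current lists $u_{e\cup\tau}$ with $\emptyset\ne\tau\subseteq P\setminus e$. After copying, anything previously available at a set $z\in\mathcal N(y)$ with $z\subseteq y\cup P$ is available at $y$.

To bound lengths, let $\mathcal F$ be a random family of at most $F$ sets of size $t$, with a permutation-invariant law. For any fixed function $\varphi\ge0$ on sets of size $i+t$, symmetry gives

$$E\ \operatorname{mean}_{|e|=i}\sum_{\tau\in\mathcal F,\ \tau\cap e=\emptyset}\varphi(e\cup\tau)\le F\operatorname{mean}\varphi.\tag{5}$$

We always draw $\mathcal F$ after $\varphi$ has been fixed.

**Phases.** At the start of a phase we have labelings $\eta$ and $\xi$ with $d(\eta,\xi)\le\delta$, and each $\xi_y$ is available at $y$. The phase replaces both labelings and halves $\delta$. We stop when $\delta\le\varepsilon/(4K^2)$ and output $\xi$, which loses at most $2K\delta\le\varepsilon/(2K)$ against the final $\eta$. We will check that all other losses in payoff sum to at most $\varepsilon/(2K)$.

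In a phase, put

$$\mu=\frac{\varepsilon}{K_1\delta},\qquad\lambda=\frac{8K\varepsilon}{\delta},\qquad g_1=g-\mu\,d(\cdot,\xi).$$

Draw a fresh decoder $D$ of level $j$ with parameter $K_1$, and copy along its pinned set. Apply the induction hypothesis to $g_1,\xi,\eta$. It gives a code $a$ with $g_1(D(a))\ge g(\eta)-2\varepsilon/K_1$ and $\operatorname{len}_i(a)\le K_2\delta B_i$.

Append the levels of $a$ below $j$ to the lists and freeze them. From now on, $a=(a_e)_{|e|=j}$ denotes only the top level. Its entries range over a finite set $\{1,\dots,A\}$, chosen large enough for every code that meets the length bound. At each $y$, the label $D(a)_y$ is available as a function of the $a_e$ with $e\subseteq y$.

Define

$$\Phi(\eta,a)=g(\eta)-\mu\,d(\eta,\xi)-\lambda\,d(\eta,D(a)).$$

The code thus acts only as a hint of weight $\lambda$. The product of this weight and the code length is $\lesssim\varepsilon B_j$ in every phase, which is what Proposition 1(b) requires.

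We start from the pair $(D(a),a)$. For each $j$-set $e$ we maintain a ranking $\rho_e$, a permutation of $\{1,\dots,A\}$ that is available at $e$, such that

$$\operatorname{mean}_e\ln\rho_e(a_e)\le b.$$

Initially $\rho_e$ is the identity and $b=K_2\delta B_j$. Each *round* changes the pair $(\eta,a)$ and the rankings, and halves $b$. Rounds continue while $b>2^{-k-3}\delta$.

**A round: perturbation.** Let $(\eta^\circ,a^\circ)$ be the current pair. Put $T=\varepsilon/(K_1^3b)$. Draw independent standard exponentials $Z_{e,\alpha}$ as part of the seed, and set

$$\pi_e(\alpha)=-\ln Z_{e,\alpha}-K_1\ln\rho_e(\alpha).$$

Let the new pair $(\eta,a)$ be an exact maximizer of

$$\Phi(\eta,a)+T\operatorname{mean}_e\pi_e(a_e).\tag{6}$$

Almost surely $a$ is unique. We choose $\eta$ by a fixed rule given $a$. Define

$$X=\operatorname{mean}_e\Big[\max_\alpha\big(\pi_e(\alpha)+\ln\rho_e(\alpha)\big)-\pi_e(a_e^\circ)\Big]\ge0.$$

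By Lemma 2, $EX\le\ln\sum_{t\ge1}t^{1-K_1}+K_1b\le2K_1b$. So $TX\le\varepsilon/K_1$, except with probability $2/K_1$. Optimality in (6) gives

$$\Phi(\eta,a)-T\operatorname{mean}_e\ln\rho_e(a_e)\ge\Phi(\eta^\circ,a^\circ)-TX.$$

The round therefore loses at most $TX$ in $\Phi$. Since $g(\eta)\le\operatorname{val}(g)$, we also get

$$\mu\,d(\eta,\xi)+\lambda\,d(\eta,D(a))+T\operatorname{mean}_e\ln\rho_e(a_e)\le\operatorname{val}(g)-\Phi(\eta^\circ,a^\circ)+TX.\tag{7}$$

The right side is at most $2K\varepsilon$, both in expectation and on the event $TX\le\varepsilon/K_1$.

**A round: estimation.** Fix a $j$-set $e$ and put $h=\binom kj$. For each symbol $\alpha$, define an instance $f_\alpha$ of order $\ell-j$ and width $k-j$ on $W\setminus e$. Its table at $\tau$ is $h$ times the table of $\Phi$ at $e\cup\tau$, viewed as a function of the link of $e$. Here $a_e$ is replaced by $\alpha$, and all other labels and symbols are fixed. Define $f_0$ in the same way, with $\xi$ in place of $D(a)$. Then

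$$\|f_\alpha-f_0\|_\infty\le h\lambda,\qquad \operatorname{mean}_e\|f_{a_e}-f_0\|_1\le h\lambda\,d(D(a),\xi).\tag{8}$$

Let $M(\alpha)$ be $\binom{|W|}{j}$ times the maximum of (6) subject to $a_e=\alpha$, with the term containing $\pi_e$ omitted. The function $M$ does not depend on the clocks $Z_{e,\cdot}$, and $a_e$ maximizes $M+T\pi_e$. The current link of $e$ is optimal for $f_{a_e}$. Changing only this link and the symbol at $e$ is one feasible choice in the definition of $M(\alpha)$. Hence

$$\operatorname{val}(f_\alpha)-\operatorname{val}(f_{a_e})\le M(\alpha)-M(a_e).\tag{9}$$

Draw one fresh estimator of order $\ell-j$ on $W$, with parameter $K_3$, sample $P$ and family $\mathcal G$. We include $\mathcal G$ in our system at index $\ell-j$. If $P$ meets $e$, keep the ranking $\rho_e$. Conditionally on $P\cap e=\emptyset$, we have an estimator on $W\setminus e$. In that case put

$$\hat v(\alpha)=\operatorname{est}\Big(f_\alpha-\frac2{K_3}|f_\alpha-f_0|\Big)-\frac{2h\lambda}{K_3B_j}\ln\rho_e(\alpha).$$

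The new ranking $\rho'_e$ sorts the symbols by decreasing $\hat v+T\pi_e$.

The instances inside $\operatorname{est}$, ordered by $\rho_e$, form a $2h\lambda$-family with base $f_0$. Each has distance at most $2\|f_\alpha-f_0\|_1$ from $f_0$ in $\|\cdot\|_1$. The two subtractions in $\hat v$ cancel the variable terms in Proposition 1(b), leaving $\hat v(\alpha)\le\operatorname{val}(f_\alpha)+\varepsilon/K_3$ for all $\alpha$. Apply Proposition 1(a) to the single symbol $a_e$. The quantity

$$s_e=\max_\alpha\big(\hat v(\alpha)-\operatorname{val}(f_\alpha)\big)+\operatorname{val}(f_{a_e})-\hat v(a_e)\ \ge0$$

then satisfies, in expectation over the estimator,

$$E\,s_e\le\frac3{K_3}\Big(\varepsilon+\|f_{a_e}-f_0\|_1+\frac{h\lambda}{B_j}\ln\rho_e(a_e)\Big).\tag{10}$$

This includes the failure events. They have probability at most $2e^{-K_3}$, and on them the error is still bounded in terms of the tables, whose size is at most $K_1^{O(1)}$.

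By (7), (8) and $b\le K_2\delta B_j$, the bracket in (10) has expected mean at most $K_2^{O(1)}\varepsilon$.

By (9), every symbol that precedes $a_e$ in $\rho'_e$ is within $s_e$ of the maximum of $M+T\pi_e$. Condition on the estimator and on the clocks of all other sets. Then $s_e$ depends on the clocks of $e$ only through $a_e$, because the rest of the maximizer is determined by $a_e$. Lemma 2 yields

$$E\ln\rho'_e(a_e)\le E\,s_e/T.$$

A given $e$ meets $P$ with probability at most $1/K_3$, by the lower bound on $|W|$. For these sets we use (7). Altogether,

$$E\operatorname{mean}_e\ln\rho'_e(a_e)\le K_2^{O(1)}b/K_3\le b/K_1.$$

So the new mean is at most $b/2$, except with probability $2/K_1$.

**A round: storage.** To make $\rho'_e$ available at $e$, first copy along $P$. Then, for each set $e'$ of size $i<j$, append the following to $u_{e'}$, where $\tau$ is always disjoint from $e'$:

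- the old rank $\rho_{e'\cup\tau}(a_{e'\cup\tau})$, for each $\tau\subseteq P$ of size $j-i$;
- the position of $\eta_{e'\cup\tau}$ in an ordering of $\Sigma$ beginning with $\xi_{e'\cup\tau}$, for each $\tau\in\mathcal G$ of size at most $\ell-i$.

These entries supply all symbols and labels that were held fixed in the tables read by the estimator. Indeed, a subset of $e\cup\tau$ that does not contain $e$ meets $e$ in fewer than $j$ elements.

We have $|P|\lesssim N_*$ and $|\mathcal G|\lesssim c_{\ell-j}=B_{j-1}$. By (4), (5) and (7), the expected mean lengths of the two items are respectively

$$\lesssim N_*^{j-i}\delta B_j\le\delta B_i\qquad\text{and}\qquad\lesssim\delta B_{j-1}\le\delta B_i.$$

**The end of a phase.** Now $b\le2^{-k-3}\delta$. Let $\hat a_e$ be the first symbol in $\rho_e$. It differs from $a_e$ on a fraction at most $2b$ of the $j$-sets, so $d(D(a),D(\hat a))\le\delta/4$. By (7), $d(\eta,D(a))\le\delta/4$. We take $D(\hat a)$ as the new $\xi$. It is available, it is within $\delta/2$ of $\eta$, and $g(\eta)\ge\Phi(\eta,a)$.

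**Totals.** There are $O(K)$ phases, each with $O(K+\log K_1)$ rounds. Each phase and each round loses $O(\varepsilon/K_1)$. We apply Markov's inequality with factor $K_1$ to each expected length, so each phase and round also has failure probability $O(1/K_1)$. For $K_1$ a sufficiently large power of $K$, the total loss is at most $\varepsilon/(2K)$ and the total failure probability is at most $1/K$. There are $\lesssim N_*\le B_{j-1}$ pinned elements.

Let $L_i$ be the final mean length of the lists at level $i$, and let $\delta$ again denote its initial value. Using (5) for the copies,

$$L_i\lesssim\delta B_i+\sum_{t=1}^{j-1-i}N_*^tL_{i+t}.$$

By (4) and downward induction on $i$, this gives $L_i\lesssim\delta B_i$.

Copies move only from higher to lower levels, so each list has $(K|W|)^{O(1)}$ entries. Encode a list as one integer by recording the positions and values of its entries greater than 1. This increases lengths by a factor $\lesssim1$. The computations of $\xi$ and of the rankings described above use only the seed, the input and the lists. They define the required decoder, with default outputs on malformed codes. ∎

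### 4.4 Completing the Induction

*Proof of Proposition 1 for order $\ell\ge1$.* Draw a sample $W$ of size $K^Cc_{\ell-1}$, rounded up, for a large $C$. Draw $O(K)$ independent decoders of level 0 on $W$ from Proposition 3, with parameter $4K$, with $\delta=1$, and with a constant $\xi$.

A code of level 0 is a single integer. For each instance $f$, decoding all codes within the length bound gives $\exp(K^{O(1)}c_{\ell-1})$ candidate labelings. With probability at least $1-e^{-K}/4$, one of them has payoff at least $\operatorname{val}(f\downarrow W)-\varepsilon/(4K)$.

Next draw $K^{C'}c_{\ell-1}c_0$ independent uniform $k$-subsets of $W$, for a large $C'$. Let $\operatorname{est}(f)$ be the best mean payoff of a candidate on these test sets. By Hoeffding's inequality, with probability at least $1-e^{-K}/4$, every candidate for every $f_a$ is evaluated within

$$\frac{\varepsilon}{4K}\Big(1+\frac{\ln a}{c_{\ell-1}}\Big).$$

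Proposition 2, with parameter $4K$, now gives (b). For (a), restrict an optimal labeling of $V$ to $W$ and apply Azuma's inequality.

Merge the systems of the decoders by Lemma 1. The estimator reads only $\mathcal G=\bigcup_x\mathcal N(x)$, where $x$ ranges over the test sets. It remains to see that $\mathcal G$ is $\ell$-sparse.

The test sets have $\lesssim c_\ell/c_{\ell-u}$ distinct subsets $e$ of size $u$. For $u=1$ this follows from $|W|\lesssim c_{\ell-1}$. For $u\ge2$ it follows from $c_{\ell-1}c_0\le c_\ell/c_{\ell-2}$. Each such $e$ is combined with $\lesssim c_{\ell-u}/c_{\ell-t}$ sets of size $t-u$. So $\mathcal G$ has $\lesssim c_\ell/c_{\ell-t}$ members of size $t$. ∎

*Proof of Theorem 3.* Restricting an optimal labeling gives the first inequality. For the second, suppose first that $|V|\le2m$. Use Proposition 2 with all $f_a=f$ and

$$K=2+\ln(2m),\qquad\varepsilon=(K^C/m)^{1/2^\ell}.$$

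The expected difference is at most $\varepsilon+2e^{-K}$. If $\varepsilon>1/2$, the theorem is trivial. For general $V$, sample through nested sets of sizes $m,2m,4m,\dots,|V|$. The errors sum to $O((\log m)^{O(1)}m^{-1/2^\ell})$. ∎

## 5 Networks That Require Large Samples

We now show that latent relations of arity $\ell$ can enforce agreement on about $\lambda^{-2^\ell}$ bits, with a penalty of order $\lambda$ for disagreement. Distances between strings are relative Hamming distances. We use two published results.

**Codes** (Spielman 1996). There is $\gamma_0>0$ such that, for every $L$, some systematic binary linear code with $L$ message bits has block length $O(L)$, distance at least $\gamma_0$, and an encoding circuit of $O(L)$ XOR gates.

**Testers** (Dinur 2007, building on Ben-Sasson and Sudan 2008). There is a finite alphabet such that, for every $\gamma>0$, there is $\kappa>0$ with the following property. Each Boolean circuit of size $L$ has a *tester*: a list of $L(\log L)^{O(1)}$ binary constraints on the circuit's Boolean inputs and on auxiliary variables over this alphabet. Every accepted input extends to an assignment that satisfies all constraints. An assignment whose input is $\gamma$-far from all accepted inputs violates at least a fraction $\kappa$ of the constraints.

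Let $A_0$ be the dual of Spielman's code. Transposing the encoder gives a circuit of size $O(L)$ for membership in $A_0$. The set $A_0$ has density $2^{-L}$. By counting Hamming balls, some coset $A_1$ is $\gamma_1$-far from it, for a constant $\gamma_1>0$. In a uniform element of either coset, any fewer than $\gamma_0L$ coordinates are jointly uniform. This use of dual distance follows Ben-Sasson, Harsha, and Raskhodnikova (2005).

Fix $\gamma=\min(\gamma_0,\gamma_1)/4$, the corresponding $\kappa$, and $\sigma>0$ with $6\sigma<\min(\gamma,\kappa)$.

### 5.1 Enforcing Agreement

An *address map of size $M$* is a function $\alpha$ on a finite set $X$ whose nonempty fibres have at least $|X|/M$ elements each. For a function $x$ on $X$, put

$$\operatorname{inc}(x)=\min_G\Pr_{v\in X}\big[x(v)\ne G(\alpha(v))\big].$$

A *cost of order $\ell$* lives on a product $X\times Y_1\times\dots\times Y_\ell$ of finite sets. It has a variable for each sub-tuple with between 1 and $\ell$ coordinates. Its value is the mean, over full tuples, of a table that depends on the variables of the sub-tuples.

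**Lemma 3.** For every $\ell\ge1$ and $\beta>0$ there are a finite alphabet and constants $R,C$ such that the following holds for all small $\lambda$. Every address map of size

$$M\le\lambda^{-2^\ell}/\log^C(1/\lambda)$$

has a cost of order $\ell$ over this alphabet, with tables bounded by $R$, in which the variable of each $v\in X$ includes a bit $x(v)$ and:

(i) every assignment has cost at least $\lambda\operatorname{inc}(x)$;

(ii) if $\operatorname{inc}(x)=0$, then $x$ extends to an assignment of cost at most $\beta\lambda$.

Adding one cost for each bit extends the lemma from bits $x(v)$ to any fixed alphabet. Replacing a set $Y_i$ by its product with another finite set preserves (i) and (ii). So finitely many costs may be assumed to use the same sets $Y_i$.

*Proof.* **Order 1.** Write bits as $\pm1$, and let $p_a\ge\lambda^2$ be the frequency of address $a$. Let $Y_1$ consist of all sign vectors $s=(s_a)$ indexed by the addresses. Give each $s$ a variable $z(s)$ with values in a finite real grid. At $(v,s)$ use the table

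$$\lambda\left(1+z(s)^2-\frac{2z(s)\,s_{\alpha(v)}\,x(v)}{\sqrt{p_{\alpha(v)}}}\right),$$

which is bounded independently of $\lambda$. Let $\bar x_a$ be the mean of $x$ at address $a$, and put $S(s)=\sum_a\sqrt{p_a}\,s_a\bar x_a$. The cost equals

$$\lambda\sum_ap_a(1-\bar x_a^2)+\lambda E_s\big(z(s)-S(s)\big)^2.$$

This proves (i). Since $ES^4\le3$, a sufficiently wide and fine grid, depending only on $\beta$, gives (ii).

**Checking a tester.** Suppose the lemma holds at order $\ell$ for size $M$. Consider two testers, numbered 0 and 1, with common inputs and disjoint auxiliary variables. Assume that each has at most $M/5$ inputs and at most $M/5$ constraints.

Take a set $U$ of size $\lfloor M\rfloor!$. Assign to its elements $u$, evenly, an input position $t(u)$ and one constraint of each tester. Each $u$ has five *slots*, one for $t(u)$ and two for each constraint. A slot holds a proposed value for its variable. We write $y(u)$ for the value in the first slot.

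Mapping slots to their variables is an address map of size $M$. Apply the lemma to it. Then merge the five versions of every variable that is indexed by a slot of $u$. This gives a cost of order $\ell$ on $U\times Y_1\times\dots\times Y_\ell$, over a larger fixed alphabet.

The *check of tester $b$* is this cost plus $\lambda$ times the fraction of $u$ whose slots violate their constraint from tester $b$. It has two properties.

- If the circuit of tester $b$ accepts $h$, the check can be made $O(\beta\lambda)$ with $y(u)=h_{t(u)}$.
- If the check is at most $\sigma\lambda$, then $y$ is within $\gamma+5\sigma$ of $u\mapsto h_{t(u)}$ for some accepted $h$.

For the second property, (i) provides an assignment that agrees with all five slots for all but a fraction $5\sigma$ of $U$. It violates a fraction at most $6\sigma<\kappa$ of the constraints, so its input is within $\gamma$ of an accepted one.

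**From order $\ell$ to order $\ell+1$.** Choose an integer $L=M/\log^{O(1)}M$, small enough for the testers below to have at most $M/5$ inputs and constraints. Consider an address map of size $L^2$ on $X$. Divide its addresses into rows of between $L$ and $2L$ addresses, using a single row if there are fewer than $L$. Each $v\in X$ then has a row $r(v)$ and a position $q(v)\le2L$. The map $r$ is an address map of size $L$.

Use Spielman's code with $2L$ message bits. For each position $q$ and bit $b$, take a tester for the codewords whose $q$th message bit is $b$. Use the same $U$ and $t$ for all $q$. On $X\times U\times Y_1\times\dots\times Y_\ell$, add the following two costs.

- The mean over $v$ of the check of tester $x(v)$ among the two testers for $q(v)$. Each $v$ has its own copy of the variables of the check. Write $y(v,u)$ for its first slots.
- The mean over $u$ of the order-$\ell$ cost for the address map $r$ and the bits $y(\cdot,u)$. Each $u$ has its own copy of the other variables of this cost.

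Every variable has at most $\ell+1$ coordinates, so the sum is a cost of order $\ell+1$.

Suppose $x$ depends only on the address. Encode the bits of each row, padded with zeros, and let $y(v,u)$ be bit $t(u)$ of the codeword of row $r(v)$. Both costs can then be made $O(\beta\lambda)$.

Conversely, suppose the sum equals $c\lambda$. By (i) for the second cost, there is a function $G$ with $\Pr_{v,u}[y(v,u)\ne G(r(v),u)]\le c$. Call $v$ *good* if its check is at most $\sigma\lambda$ and $y(v,\cdot)$ is within $\sigma$ of $G(r(v),\cdot)$. All but a fraction $2c/\sigma$ of $X$ is good.

Two good elements with the same address yield codewords at distance at most $2(\gamma+6\sigma)<\gamma_0$. These codewords coincide, so the two elements have the same bit $x(v)$. Hence $\operatorname{inc}(x)\le2c/\sigma$.

Multiply the cost by $2/\sigma$, and start from a correspondingly smaller $\beta$. This proves the lemma at order $\ell+1$ for size $L^2$. ∎

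### 5.2 A Projective Model

*Proof of Theorem 2.* Put $k=\ell+1$. Given $m$, take the cosets $A_0,A_1$ for $L=\lceil2m/\gamma_0\rceil$. By Lemma 3, a tester for $A_0$ has a check of order $\ell$ with

$$\lambda=m^{-1/2^\ell}/(\log m)^{O(1)}.$$

For a string $h$, add to this check the term $\lambda\Pr_u[y(u)\ne h_{t(u)}]$, and let $J(h)$ be the minimum of the resulting cost. For a sufficiently small constant $\beta$, the two properties of checks give

$$J(h)\le\sigma\lambda/2\quad(h\in A_0),\qquad J(h)\ge\sigma\lambda\quad(h\in A_1).\tag{11}$$

The second inequality uses $\gamma+6\sigma<\gamma_1$. A table with first coordinate $u$ depends on $h$ only through $h_{t(u)}$. The alphabet and the bound $R\ge1$ on the tables do not depend on $m$.

**The model.** For each nonempty proper subset $I$ of $\{1,\dots,k\}$, introduce enough latent relations of arity $|I|$ to encode one symbol. Every bit pattern is read as some symbol, and all latent atoms have probability $1/2$. For each truth assignment $\nu$ to the corresponding atoms on the sub-tuples of $(X_1,\dots,X_k)$, introduce an observed relation

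$$o_\nu(X_1,\dots,X_k)\leftarrow\texttt{if }\nu\texttt{ holds}:\theta\ \texttt{ else}:1/2.$$

Let $\Theta=\{1/2,3/4\}$. This is a soft RBN without combination functions, and it depends only on $\ell$. Write $\nu_\eta(x)$ for the assignment that $\eta$ induces at a tuple $x$. There are $O(n^\ell)$ latent atoms, so

$$\log\frac{Q^{(n)}_{3/4}(\omega')}{Q^{(n)}_{1/2}(\omega')}=\max_\eta\sum_{x\in[n]^k}\big(o_{\nu_\eta(x)}(x)\ln3-\ln2\big)+O(n^\ell).\tag{12}$$

**The worlds.** Divide $[n]$ into $k$ equal parts, and map them evenly onto $U,Y_1,\dots,Y_\ell$. Put $p=\ln2/\ln3$. Given $h$, choose the observed atoms independently. If $x$ has its $i$th entry in the $i$th part for every $i$, make $o_\nu(x)$ true with probability

$$p+\frac{3\sigma\lambda/4-\operatorname{table}_x(\nu)}{10R}.$$

Make every other observed atom true with probability $p$.

By Hoeffding's inequality and a union bound over $\eta$, all sums in (12) are within $O(n^{k-1/2})$ of their expectations, with probability tending to 1. Replacing elements by equally many copies does not change the minimum of a cost, as one sees by keeping one random copy of each. Hence, as $n\to\infty$,

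$$\mathcal L(3/4\mid\omega')-\mathcal L(1/2\mid\omega')\longrightarrow c\,\big(3\sigma\lambda/4-J(h)\big)$$

in probability, where $c>0$ depends only on $\ell$.

Draw $h$ uniformly from $A_0$ or from $A_1$, and take $n$ large. By (11), with probability at least $0.9$, the better parameter is $3/4$ in the first case and $1/2$ in the second, by a margin of at least $c\sigma\lambda/8$.

The sub-world on any $m$ elements depends on at most $m<\gamma_0L$ bits of $h$. It therefore has the same distribution in both cases. In one of them, the learner returns the wrong parameter with probability at least $1/2$, and so has regret at least $c\sigma\lambda/8$ with probability at least $0.4$. By averaging, this also holds for some fixed world. ∎

### 5.3 Discussion

Theorem 1 does not assume projectivity, and the model in Theorem 2 is projective. Among soft families, projectivity therefore does not improve the worst-case exponent of learning from a sub-network.

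The results have three limitations. First, the normalization by $\binom nk$ sees only the leading order of the log-likelihood. It gives no control over parameters such as $\theta_1$ in Example 1, which affect only lower-order terms. Second, deterministic clauses are excluded, since a single unsampled atom could then make the likelihood of $\omega'$ zero. Third, the bounds concern sample size and do not provide an efficient way to maximize the likelihood.

## 6 Conclusion

For soft SRL models, maximum likelihood learning from a uniformly sampled induced sub-network nearly maximizes the normalized log-likelihood of any network from which the sample is drawn. With latent arity $\ell$, the worst-case sample size for regret $\varepsilon$ is $\varepsilon^{-2^\ell}$, up to logarithmic factors, and no other learner improves this exponent.

Several questions remain. (1) Can the logarithmic factors be removed for every $\ell$? (2) Under which conditions can parameters that affect only lower-order terms be transferred from a sub-network? (3) Which syntactic restrictions on latent relations restore the rate $m^{-1/2}$?
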